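# The Symmetrical Inertial ADMM at Full Inertia: Convergence Conditions for Sparse Penalties and Nonconvergence under the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the symmetrical inertial alternating direction method of multipliers of Li, Lan and Lin for penalized least squares when both inertial parameters equal one. The extrapolation is then a reflection and carries an undamped oscillation. Under an explicit bound on the learning rate and for a sufficiently large proximal weight, every bounded run converges with finite length if the penalty is a multiple of the $\ell_1$ norm plus a semialgebraic function with Lipschitz gradient. This includes SCAD. The same holds for the $\ell_{1/2}$ penalty under a further parameter condition and a generic condition on the matrix. In contrast, whenever the matrix has a kernel of dimension at least six, there is a weakly convex semialgebraic penalty for which an open set of bounded runs cluster on whole circles of minimizers. With a larger kernel, the iterates can track any polynomial flow with a trapping ball. As a consequence, gradient descent with step $2/L$ on a coercive semialgebraic $L$-smooth function need not approach a fixed point or a two-cycle.

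**Keywords:** convergence analysis; nonconvex optimization; alternating direction method of multipliers; reflected proximal iteration; Kurdyka–Łojasiewicz inequality

**MSC:** 90C26; 65K05; 37N40

## 1. Introduction

Nonconvex penalties are a standard tool in signal recovery and variable selection. Two examples are the $\ell_{1/2}$ penalty studied by Xu et al. [1] and the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li [2]. Both lead to the minimization of $F(x)=f(x)+\frac12\|Ax-b\|^2$, that is, to the two-block problem

$$\min\ f(x)+\tfrac12\|y\|^2\qquad\text{s.t. } Ax+y=b, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $f$ is proper and lower semicontinuous.

The alternating direction method of multipliers (ADMM) is well suited to (1). Its nonconvex convergence theory usually follows Attouch et al. [3] and Bolte et al. [4]. One finds a decreasing auxiliary function, bounds its subgradient by the step lengths, and applies the Kurdyka–Łojasiewicz property (KLP), which semialgebraic functions possess.

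Building on an inertial rule of Wang et al. [5], Li, Lan and Lin [6] proposed a symmetrical inertial proximal ADMM (NIP-ADMM). It extrapolates from the previous *extrapolated* points:

$$\bar x^k=x^k+\theta(x^k-\bar x^{k-1}),\qquad \bar y^k=y^k+\eta(y^k-\bar y^{k-1}).$$

They admit $\theta,\eta\in(0,1]$, and their best SCAD results occur at the largest values reported, $\theta=\eta=0.9$. However, their descent estimate for $x$ vanishes at the endpoint, and the proof of [6, Lemma 6] uses $\theta<1$.

At $\theta=\eta=1$ we have $x^k=(\bar x^k+\bar x^{k-1})/2$. The extrapolated points may therefore oscillate forever while the iterates do not show it. This suggests the following question.

> *Do the iterates of NIP-ADMM converge at full inertia, or can the hidden oscillation keep them moving?*

For $A=0$, full inertia is the proximal point method with relaxation parameter two. This is a special case of Peaceman–Rachford splitting, and also the trapezoidal rule for a subgradient flow. The nonconvex results of Li et al. [7] and Themelis and Patrinos [8] at this parameter require a strongly convex smooth term. Chen et al. [9] proved ergodic convergence for convex problems. Merlet and Pierre [10] proved convergence of the trapezoidal rule under a Łojasiewicz inequality for differentiable functions, where the gradient at the iterate determines the oscillation. None of these results decides the question.

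We show that the answer depends on the structure of the penalty, and that KLP does not settle it.

1. Under suitable parameter conditions, all cluster points of bounded runs are critical if $f$ is weakly convex or $A$ is injective (Theorem 1).
2. With a large proximal weight and a bound on the learning rate, bounded runs have finite length for SCAD. With further conditions on the parameters and on $A$, this also holds for $\ell_{1/2}$ (Theorem 2).
3. Convergence can fail on an open set of initial points for a semialgebraic penalty with arbitrarily small weak convexity modulus. If $\dim\ker A\ge6+4d$, the iterates can track any $d$-dimensional polynomial flow with a trapping ball (Theorem 3 and Corollary 1).

The third result rests on an exact identity that turns the reflected proximal iteration into a descent–*ascent* scheme. Several related ideas appear in earlier work. Spiraling descent is known for smooth functions outside the KLP setting [11,12]. Oscillation-driven drift along minimizers occurs in the study of the edge of stability [13], and descent–ascent flows can circle despite Łojasiewicz inequalities [14]. Embedding arbitrary flows in a restricted class of dynamics is in the spirit of Tao [15]. To our knowledge, the nonconvergence in Theorem 3 and its consequence for gradient descent (Corollary 2) are new.

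Section 2 collects preliminaries. Section 3 states the algorithm and proves the convergence theorems. Section 4 constructs the counterexample, Section 5 gives applications, and Section 6 concludes.

## 2. Preliminaries

We write $\partial f$ for the limiting subdifferential, $\|x\|_S^2=x^TSx$, and $\Delta x^k=x^k-x^{k-1}$. The relation $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants.

**Definition 1.** A function $f$ is *$\rho$-weakly convex* if $f+\frac\rho2\|\cdot\|^2$ is convex. The set of minimizers and the minimum value of $f+\frac12\|\cdot-w\|^2$ are denoted by $\operatorname{prox}_f(w)$ and $E_f(w)$.

The following facts are standard; see [16].

**Proposition 1.** *Let $f$ be proper and lower semicontinuous.*

*(i) The graph of $\operatorname{prox}_f$ is closed, and $\{w:x\in\operatorname{prox}_f(w)\}$ is convex for each $x$. If $x\in\operatorname{prox}_f(w)$, then $w-x\in\partial f(x)$.*

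*(ii) If $f$ is $\rho$-weakly convex, then $f(x')\ge f(x)+\langle v,x'-x\rangle-\frac\rho2\|x'-x\|^2$ for $v\in\partial f(x)$. If also $\rho<1$, then $\operatorname{prox}_f=(I+\partial f)^{-1}$ is single-valued and $\nabla E_f=I-\operatorname{prox}_f$.*

**Definition 2.** A triple $(x^*,y^*,\lambda^*)$ is *critical* for (1) if $-A^T\lambda^*\in\partial f(x^*)$, $\lambda^*=-y^*$ and $Ax^*+y^*=b$.

**Lemma 1 ([4]).** (Uniformized KLP) *Let $\Psi$ be proper, lower semicontinuous and semialgebraic, with constant finite value $\Psi_*$ on a compact set $\Omega$. There are $\epsilon>0$ and a continuous concave function $\varphi$ on $[0,\epsilon)$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,\epsilon)$, such that*

$$\varphi'(\Psi(x)-\Psi_*)\operatorname{dist}(0,\partial\Psi(x))\ge1$$

*whenever $\operatorname{dist}(x,\Omega)<\epsilon$ and $0<\Psi(x)-\Psi_*<\epsilon$.*

We say that KLP holds with *exponent $1/2$* if $\varphi(t)$ can be taken to be a multiple of $\sqrt t$.

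**Lemma 2 ([1]).** *Let $\kappa,\mu>0$ and $\tau=(\kappa/\mu)^{2/3}$. The function $t\mapsto\kappa|t|^{1/2}+\frac\mu2(t-w)^2$ has a unique minimizer unless $|w|=\frac32\tau$. In that case its minimizers are $0$ and $\tau\operatorname{sign}w$. Every nonzero minimizer has modulus at least $\tau$.*

**Lemma 3 ([3]).** *Let $E$ be coercive and semialgebraic with $L$-Lipschitz gradient. Gradient descent on $E$ with a constant step in $(0,2/L)$ converges from every initial point.*

## 3. Algorithm and Convergence Analysis

The augmented Lagrangian of (1) is

$$L_\beta(x,y,\lambda)=f(x)+\tfrac12\|y\|^2+\langle\lambda,Ax+y-b\rangle+\tfrac\beta2\|Ax+y-b\|^2 .$$

---

**Algorithm 1** NIP-ADMM [6] with $\theta=\eta=1$

Choose $x^1,y^1,\lambda^1$, and set $\bar x^0=x^1$, $\bar y^0=y^1$. For $k=1,2,\dots$:

1° $\bar x^k=2x^k-\bar x^{k-1}$ and $\bar y^k=2y^k-\bar y^{k-1}$.

2° $x^{k+1}\in\arg\min_x\{L_\beta(x,\bar y^k,\lambda^k)+\frac12\|x-\bar x^k\|_S^2\}$.

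3° $y^{k+1}=y^k-\gamma\nabla_yL_\beta(x^{k+1},y^k,\lambda^k)$.

4° $\lambda^{k+1}=\lambda^k+\beta(Ax^{k+1}+y^{k+1}-b)$.

---

**Remark 1.** Take $f(x)=|x|$, $A=0$, $S=1$ and $x^1=\frac12$. Then $x^k=0$ for $k\ge2$, while $\bar x^k=(-1)^{k-1}/2$. Thus the step lengths do not control $\bar x^k-x^k$. This obstructs the usual subgradient bound for an auxiliary function containing $\|\bar x^k-x^k\|_S^2$.

The following assumption is in force throughout this section.

**Assumption 1.** (i) The function $f$ is proper and lower semicontinuous, and step 2° is solvable.

(ii) We have $\beta>0$, $0<\gamma<4/(3\beta+2)$, and $S=\mu I-\beta A^TA$ with proximal weight $\mu>\beta\|A\|^2$.

This form of $S$ is the one used in both applications in [6]. We put $\zeta^k=(x^k,y^k,\lambda^k)$ and

$$\xi=\frac1\gamma-\beta,\qquad \sigma=\min\Big\{\xi-\frac12-\frac1\beta,\ \ 3\xi-\frac52-\frac{(2\xi-1)^2}{\beta}\Big\},$$

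$$\chi(t)=(\beta+\xi)t^2+(1-2\xi)t+\xi-1 .$$

We have $\chi(1)=\beta>0$, $\chi(-1)=4/\gamma-3\beta-2>0$ and $\xi-1<\beta+\xi$. Hence both roots of $\chi$ lie in the open unit disc. Fix $r\in(0,1)$, depending only on $\beta$ and $\gamma$, larger than their moduli. Define

$$\omega_1=\|\Delta y^2\|+\|\Delta y^3\|,\qquad \omega_k=r\omega_{k-1}+\|\Delta x^k\| .$$

Then $\|\Delta x^k\|\le\omega_k$ and $\omega_{k-1}\le\omega_k/r$. By convexity of the square,

$$\|\Delta x^k\|^2\ge(1-r)(\omega_k^2-r\omega_{k-1}^2). \tag{2}$$

Completing the square in step 2° gives

$$x^{k+1}\in\operatorname{prox}_{f/\mu}(w^k),\qquad \mu w^k=S\bar x^k-A^T\lambda^k-\beta A^T(\bar y^k-b). \tag{3}$$

In particular, $v^k:=\mu(w^{k-1}-x^k)\in\partial f(x^k)$ for $k\ge2$.

**Lemma 4.** *There is a constant $C_1$, depending only on $\beta,\gamma,\|A\|$, such that for $k\ge4$*

$$\|\Delta y^k\|+\|\Delta\lambda^k\|\le C_1\omega_k, \tag{4}$$

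$$\|\mu\Delta x^k+v^k+v^{k-1}+2A^T(Ax^k-b)\|\le C_1\omega_k. \tag{5}$$

*If $\{x^k\}$ is bounded, then so is $\{\zeta^k\}$.*

**Proof.** Steps 3° and 4° give $\lambda^{k+1}=-y^k-\xi\Delta y^{k+1}$. Hence, for $k\ge2$,

$$\Delta\lambda^{k+1}=-\xi\Delta y^{k+1}-(1-\xi)\Delta y^k, \tag{6}$$

$$(\beta+\xi)y^{k+1}+(1-2\xi)y^k+(\xi-1)y^{k-1}=\beta(b-Ax^{k+1}). \tag{7}$$

The recurrence (7) has characteristic polynomial $\chi$, so its impulse response is $O(r^k)$. This proves the boundedness statement. Applied to the differences of (7), it gives $\|\Delta y^k\|=O(\omega_k)$ for $k\ge2$. Then (6) gives (4), already for $k\ge3$. Moreover,

$$\lambda^k-(Ax^k-b)=(1-\xi)\Delta y^k-\Delta\lambda^k/\beta=O(\omega_k). \tag{8}$$

Adding the formulas for $w^k$ and $w^{k-1}$ and using steps 1° and 4°, we obtain

$$\mu\Delta x^{k+1}+v^{k+1}+v^k=\mu(w^k+w^{k-1}-2x^k)=-A^T(2\lambda^k+\Delta\lambda^k).$$

Together with (4) and (8), this yields (5). □

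Let $\Gamma_k\ge0$ be the objective of step 2° at $x^k$ minus its value at $x^{k+1}$. Denote the hidden oscillations by $\hat x^k=\bar x^k-x^k$ and $\hat y^k=\bar y^k-y^k$.

**Lemma 5.** *If $\{x^k\}$ is bounded, then*

$$\sup_{K\ge3}\Big\{\sum_{k=3}^K\big(\Gamma_k+\sigma\|\Delta y^{k+1}\|^2\big)+\tfrac12\|\hat x^{K+1}\|_S^2+\tfrac{\chi(-1)}4\|\hat y^K\|^2\Big\}<\infty .$$

**Proof.** Put $V_k=L_\beta(\zeta^k)+\frac12\|\hat x^k\|_S^2$. Note that $x^{k+1}-\bar x^k=\hat x^{k+1}$, and that $L_\beta$ is quadratic in $y$ with Hessian $(1+\beta)I$. Adding the changes in steps 2°–4° gives

$$V_{k+1}-V_k=-\Gamma_k-\beta\langle A\Delta x^{k+1},\hat y^k\rangle-\Big(\xi+\frac{\beta-1}2\Big)\|\Delta y^{k+1}\|^2+\frac1\beta\|\Delta\lambda^{k+1}\|^2. \tag{9}$$

By (7),

$$-\beta A\Delta x^{k+1}=(\beta+\xi)\Delta y^{k+1}+(1-2\xi)\Delta y^k+(\xi-1)\Delta y^{k-1}. \tag{10}$$

Let $N_k=\frac12\|\hat y^k\|^2$. Since $\hat y^k+\hat y^{k-1}=\Delta y^k$,

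$$\begin{aligned}
\langle\Delta y^{k+1},\hat y^k\rangle&=\tfrac12\|\Delta y^{k+1}\|^2+N_k-N_{k+1},\\
\langle\Delta y^{k},\hat y^k\rangle&=\tfrac12\|\Delta y^{k}\|^2+N_k-N_{k-1},\\
\langle\Delta y^{k-1},\hat y^k\rangle&=\langle\Delta y^{k-1},\Delta y^k\rangle-\tfrac12\|\Delta y^{k-1}\|^2+N_{k-2}-N_{k-1}.
\end{aligned}$$

Insert these identities, (6) and (10) into (9), and sum over $3\le k\le K$. Since $\{\Delta y^k\}$ is bounded, shifting indices costs $O(1)$. We obtain

$$V_{K+1}+Q_K+\sum_{k=3}^K\Gamma_k=\sum_{k=3}^K\Big(q_0\|\Delta y^{k+1}\|^2+q_1\langle\Delta y^{k+1},\Delta y^k\rangle\Big)+O(1),$$

where $Q_K=(\beta+\xi)N_{K+1}-(1-2\xi)N_K+(\xi-1)N_{K-1}$ and

$$q_0=\frac32-2\xi+\frac{\xi^2+(1-\xi)^2}\beta,\qquad q_1=\xi-1+\frac{2\xi(1-\xi)}\beta .$$

Since $q_0+|q_1|=-\sigma$, the right-hand side is at most $-\sigma\sum_{k=3}^K\|\Delta y^{k+1}\|^2+O(1)$. Also $N_{K\pm1}=N_K+O(1+\|\hat y^K\|)$, so

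$$Q_K=\chi(-1)N_K+O(1+\|\hat y^K\|)\ge\tfrac{\chi(-1)}4\|\hat y^K\|^2-O(1).$$

Finally, $L_\beta$ is bounded below on bounded sets. The claim follows. □

For the $\ell_{1/2}$ penalty we use the following condition.

**(H)** $f(x)=\kappa\sum_i|x_i|^{1/2}$ with $\kappa>0$; $\sigma>0$; and $\ker A\cap\{-1,0,1\}^n=\{0\}$.

**Theorem 1.** (Subsequential convergence) *Let Assumption 1 hold and let $\{x^k\}$ be bounded. Suppose that one of the following holds:*

*(a) $f$ is $\rho$-weakly convex and $\mu>\rho+2C_1^2(1-r)^{-2}\max\{-\sigma,0\}$;*

*(b) $\sigma>0$ and $A$ is injective;*

*(c) condition (H).*

*Then $\{\bar x^k\}$ and $\{\bar y^k\}$ are bounded, $\Delta\zeta^k\to0$, and every cluster point of $\{\zeta^k\}$ is critical.*

**Proof.** In case (a), strong convexity of the subproblem gives $\Gamma_k\ge\frac{\mu-\rho}2\|\Delta x^{k+1}\|^2$. By (2) and (4),

$$\sum_{k=3}^K\|\Delta y^{k+1}\|^2\le\frac{C_1^2}{(1-r)^2}\sum_{k=3}^K\|\Delta x^{k+1}\|^2+O(1).$$

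Lemma 5 therefore shows that $\sum\|\Delta x^k\|^2<\infty$ and that $\hat x^k,\hat y^k$ are bounded.

In cases (b) and (c), Lemma 5 gives the same boundedness, together with $\Gamma_k\to0$ and $\Delta y^k\to0$. Then $A\Delta x^k\to0$ by (10), so $\Delta x^k\to0$ in case (b). In all cases $\{w^k\}$ is bounded by (3).

In case (c), let $(x,x',w)$ be a cluster point of $(x^k,x^{k+1},w^k)$. Since $f$ is continuous and $\Gamma_k\to0$, both $x$ and $x'$ belong to $\operatorname{prox}_{f/\mu}(w)$. Lemma 2 gives $x'-x\in\tau\{-1,0,1\}^n$. As $A(x'-x)=0$, we get $x'=x$.

Thus $\Delta x^k\to0$ in all cases. It follows that $\omega_k\to0$ and $\Delta\zeta^k\to0$.

Now let $\zeta^{k_j}\to(x^*,y^*,\lambda^*)$. Step 4° and (8) give $Ax^*+y^*=b$ and $\lambda^*=-y^*$. Passing to a subsequence, assume that $w^{k_j-1}\to w'$ and $w^{k_j}\to w''$. By Proposition 1(i), $x^*$ is a proximal point of both $w'$ and $w''$, and hence of their midpoint. By the last identity in the proof of Lemma 4, this midpoint is $x^*-A^T\lambda^*/\mu$. Therefore $-A^T\lambda^*\in\partial f(x^*)$. □

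For convergence of the whole sequence we need an auxiliary function that does not contain the oscillation. We obtain one by deleting each coordinate whose sign has just changed.

**Theorem 2.** (Global convergence) *Let Assumption 1 hold. Suppose that either*

*(i) $f=\kappa\|\cdot\|_1+f_1$, where $\kappa>0$ and $f_1$ is semialgebraic with $L$-Lipschitz gradient, or*

*(ii) condition (H) holds.*

*There is $\mu_0$, depending only on $\beta,\gamma,\|A\|$ and, in case (i), on $L$, with the following property. If $\mu\ge\mu_0$ and $\{x^k\}$ is bounded, then $\sum_k\|\Delta\zeta^k\|<\infty$ and $\{\zeta^k\}$ converges to a critical point.*

**Proof.** In this proof, the constants in $O(\cdot)$ depend only on $\beta,\gamma,\|A\|,L$. Take $\mu_0\ge1$ large enough for Theorem 1 to apply, so that $\omega_k\to0$. We first construct a bounded sequence $\tilde x^k$ and $g^k\in\partial F(\tilde x^k)$ such that, for all large $k$,

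$$F(\tilde x^k)-F(\tilde x^{k-1})\le-\tfrac\mu4\|\Delta x^k\|^2+C_2\omega_k^2,\qquad \|g^k\|\le(\mu+C_2)\omega_k, \tag{11}$$

with $C_2=O(1)$.

*Case (i).* Write $v^k=\kappa u^k+\nabla f_1(x^k)$, where $u^k$ is a subgradient of $\|\cdot\|_1$ at $x^k$. Subtracting two consecutive instances of (5) gives

$$e^k:=\mu(\Delta x^k-\Delta x^{k-1})+\kappa(u^k-u^{k-2})=O(\omega_k).$$

Thus $u^k-u^{k-2}\to0$. Consequently $x_i^kx_i^{k-2}\ge0$ for all $i$ and all large $k$. Define

$$\tilde x_i^k=\begin{cases}x_i^k,& x_i^kx_i^{k-1}>0,\\ 0,&\text{otherwise.}\end{cases}$$

Suppose that $k$ is large and $x_i^k>0\ge x_i^{k-1}$. Then $x_i^{k-2}\ge0$, so $\Delta x_i^{k-1}\le0$. Also $u_i^k=1\ge u_i^{k-2}$. Therefore

$$0<\mu x_i^k\le\mu\Delta x_i^k\le e_i^k .$$

The case $x_i^k<0\le x_i^{k-1}$ is symmetric. Hence $\|\tilde x^k-x^k\|=O(\omega_k/\mu)$.

If $\tilde x_i^k\ne0$, then $u_i^k=u_i^{k-1}=\operatorname{sign}\tilde x_i^k$. So $\frac12(u^k+u^{k-1})$ is a subgradient of $\|\cdot\|_1$ at $\tilde x^k$, and

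$$g^k:=\tfrac\kappa2(u^k+u^{k-1})+\nabla f_1(\tilde x^k)+A^T(A\tilde x^k-b)\in\partial F(\tilde x^k).$$

By (5), $g^k=-\frac\mu2\Delta x^k+O(\omega_k)$. We also have $\Delta\tilde x^k=\Delta x^k+O(\omega_k/\mu)$. Since $F$ is $L$-weakly convex,

$$F(\tilde x^k)-F(\tilde x^{k-1})\le\langle g^k,\Delta\tilde x^k\rangle+\tfrac L2\|\Delta\tilde x^k\|^2\le-\tfrac\mu2\|\Delta x^k\|^2+O(\omega_k^2).$$

*Case (ii).* Take $\tilde x^k=x^k$. As in the analysis of half thresholding [17], Lemma 2 and $\Delta x^k\to0$ imply that the sign pattern of $x^k$ is eventually constant. Let $g^k$ equal $v^k+A^T(Ax^k-b)$ on the common support and zero elsewhere. Every real number is a Fréchet subgradient of $|t|^{1/2}$ at $0$, so $g^k\in\partial F(x^k)$.

For $|t|\ge\tau$, the second derivative of $\kappa|t|^{1/2}$ lies in $[-\mu/4,0]$. Hence $|v_i^k-v_i^{k-1}|\le\frac\mu4|\Delta x_i^k|$ on the support, and (5) gives

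$$\|g^k+\tfrac\mu2\Delta x^k\|\le\tfrac\mu8\|\Delta x^k\|+O(\omega_k).$$

Taylor's formula on the segment $[x^{k-1},x^k]$ now yields

$$F(x^k)-F(x^{k-1})\le\langle g^k,\Delta x^k\rangle+\tfrac\mu8\|\Delta x^k\|^2\le-\tfrac\mu4\|\Delta x^k\|^2+O(\omega_k^2).$$

This proves (11) in both cases.

Increase $\mu_0$ so that $\mu_0(1-r)^2\ge4(C_2+1)$, and set

$$\Psi(x,t)=F(x)+\tfrac{\mu r(1-r)}4t^2,\qquad \Psi_k=\Psi(\tilde x^k,\omega_k).$$

By (2) and (11), there is $M>0$ such that, for large $k$,

$$\Psi_k-\Psi_{k+1}\ge\omega_{k+1}^2,\qquad \operatorname{dist}(0,\partial\Psi(\tilde x^k,\omega_k))\le M\omega_k .$$

The function $\Psi$ is continuous and semialgebraic. It equals $\Psi_*=\lim\Psi_k$ on the compact set of cluster points of $(\tilde x^k,\omega_k)$.

If $\Psi_k=\Psi_*$ for some large $k$, then $\omega_j=0$ for $j>k$. Otherwise, Lemma 1 and concavity give, for large $k$,

$$M\big[\varphi(\Psi_k-\Psi_*)-\varphi(\Psi_{k+1}-\Psi_*)\big]\ge\frac{\omega_{k+1}^2}{\omega_k}\ge2\omega_{k+1}-\omega_k .$$

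Summation gives $\sum\omega_k<\infty$. The conclusion follows from (4) and Theorem 1. □

## 4. Nonconvergence under the Kurdyka–Łojasiewicz Property

For $A=0$, $S=I$ and $f=f_0$, the $x$-part of Algorithm 1 is

$$x^{k+1}=\operatorname{prox}_{f_0}(w^k),\qquad w^{k+1}=2x^{k+1}-w^k. \tag{12}$$

We treat this iteration first and then transfer the result to (1).

Let $d\ge0$, and let $W$ be a polynomial vector field on $\mathbb R^d$ with

$$\langle W(p),p\rangle<0\quad\text{for }\|p\|=1. \tag{13}$$

Denote its flow by $\Phi_t$. For $d=0$, everything involving $W$ is omitted.

**Theorem 3.** *For every $\rho\in(0,\frac12]$ there are a coercive, semialgebraic, $\rho$-weakly convex function $f_0:\mathbb R^{6+4d}\to\mathbb R$ and a nonempty open set $\mathcal O$ with the following properties.*

*(i) We have $\min f_0=0$, and KLP holds with exponent $1/2$ at every minimizer.*

*(ii) For $w^1\in\mathcal O$, the iteration (12) is bounded, $f_0(x^k)=O(k^{-2})$ and $\|\Delta x^k\|=O(k^{-1})$. None of $\{x^k\}$, $\{w^{2k}\}$, $\{w^{2k+1}\}$ converges. If $d=0$, the cluster set of $\{x^k\}$ is a circle.*

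*(iii) There is a semialgebraic map $\pi$ into $\mathbb R^d$, smooth near a compact set containing all these $x^k$ with $k\ge2$, such that for each $w^1\in\mathcal O$*

$$\|\pi(x^{k+1})-\Phi_{\tau_k}(p^*)\|=O(1/k)$$

*for some $p^*$ in the open unit ball and some times with $\tau_1=0$ and $\tau_{k+1}-\tau_k\asymp1/k$. Every point of the open unit ball occurs as $p^*$.*

The proof uses three small constants, chosen in the order $\varepsilon$, $\alpha$, $\bar\nu$.

### 4.1. A Vector Field Tangent to Spheres

Let $N=3+2d$, and identify $\mathbb R^N$ with $\mathbb C\times\mathbb R\times\mathbb C^d$. Put $J(s',s'',s''')=(is',0,is''')$ and $G_\psi=e^{\psi J}$. On the set $s'\ne0$, define coordinates $(\psi,l,z,p,q)$ by

$$s=G_\psi\big(R,\ \varepsilon z,\ \varepsilon(p+iq)\big),\qquad R>0,\qquad \|s\|^2=1+2\varepsilon l .$$

Let $X$ be the vector field given in these coordinates by

$$\dot\psi=1+\varepsilon\big(\tfrac72l-5z\big),\quad \dot l=0,\quad \dot z=6(l-z),\quad \dot p=\varepsilon W(p),\quad \dot q=-4q. \tag{14}$$

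It is smooth and semialgebraic on $s'\ne0$, because $e^{i\psi}=s'/|s'|$. For small $\varepsilon$, the set

$$\mathcal K=\{|l|\le\tfrac12,\ |z|\le1,\ \|p\|\le1,\ \|q\|\le1\}$$

is compact and lies within $O(\varepsilon)$ of the circle $\{G_\psi e_1\}$, where $e_1=(1,0,0)$.

Multiply $X$ by a piecewise polynomial $C^2$ cutoff in $|s'|^2$ and $\|s\|^2$ that equals one near $\mathcal K$ and has compact support in $\{s'\neq0\}$. Then $X$ is $C^2$, semialgebraic and compactly supported on $\mathbb R^N$. Since $\dot l=0$,

$$\langle X(s),s\rangle=0,\qquad\text{and hence}\qquad DX(s)^Ts=-X(s). \tag{15}$$

For $W=0$, the field (14) does not depend on $\varepsilon$. Its value at $e_1$ is $e_2=Je_1$. In the coordinates $(\operatorname{Re}s',\operatorname{Im}s',s'',\operatorname{Re}s''',\operatorname{Im}s''')$, its derivative there is

$$D_0=\begin{pmatrix}0&-1&0\\ 9/2&0&-5\\ 6&0&-6\end{pmatrix}\oplus\begin{pmatrix}0&-I_d\\ I_d&-4I_d\end{pmatrix}.$$

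On $\mathcal K$, the term with $W$ contributes $O(\varepsilon^2)$ to $X$ and $O(\varepsilon)$ to $DX$. The field (14) commutes with the rotations $G_\psi$. Therefore, on $\mathcal K$,

$$G_{-\psi}X(s)=e_2+O(\varepsilon),\qquad G_{-\psi}DX(s)G_\psi=D_0+O(\varepsilon),\qquad \dot\psi=1+O(\varepsilon), \tag{16}$$

with constants depending only on $W$.

The coefficients in (14) are chosen to make the following matrix stable:

$$B=D_0^T-J=\begin{pmatrix}0&11/2&6\\ -2&0&0\\ 0&-5&-6\end{pmatrix}\oplus\begin{pmatrix}0&2I_d\\ -2I_d&-4I_d\end{pmatrix}.$$

Its characteristic polynomial is $(t+1)(t+2)^{1+2d}(t+3)$. The vector $e=(\frac12,1,-1,0,0)$ satisfies $Be=-e$, $\|e\|=\frac32$ and $\langle e,e_2\rangle=1$.

Let $\mathcal N$ be the invariant complement of $e$. The eigenvalues of $B$ on $\mathcal N$ are at most $-2$. Thus $\mathcal N$ has an inner product with

$$\langle Bv,v\rangle_*\le-\tfrac74\|v\|_*^2,\qquad \|v\|\le\tfrac12\|v\|_*\qquad(v\in\mathcal N). \tag{17}$$

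### 4.2. The Penalty and a Descent–Ascent Identity

For $o=(s,c)\in\mathbb R^N\times\mathbb R^N$, put $\delta=s-c$ and

$$h(o)=-\langle X(s),c\rangle=\langle X(s),\delta\rangle,\qquad H=\tfrac\alpha2h^2 .$$

By (15), the descent–ascent field of $H$ is

$$Z(o):=(\nabla_sH,-\nabla_cH)=\alpha h(o)\big(X(s)+DX(s)^T\delta,\ X(s)\big). \tag{18}$$

Define the penalty by

$$f_0(s,u)=\max_{\|c\|\le2}\{\langle c,u\rangle-H(s,c)\}+\max\{\|s\|-2,0\}. \tag{19}$$

Take $\alpha$ so small that, on $\mathcal D=\mathbb R^N\times\{\|c\|\le2\}$, we have $\nabla^2_{ss}H\preceq\rho I$, $H\le\frac12\|c\|^2$ and $\|Z\|\le\frac14$, and $Z$ is $\frac12$-Lipschitz.

**Lemma 6.** *The function $f_0$ is coercive, semialgebraic and $\rho$-weakly convex, and it satisfies Theorem 3(i).*

**Proof.** The maximum in (19) is taken over a semialgebraic family of $\rho$-weakly convex functions, so it has both properties. The last term is convex and semialgebraic.

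The maximum vanishes at $u=0$. It is at least $\frac12\|u\|^2$ for $\|u\|\le2$, and at least $2\|u\|-2$ for all $u$. Hence $f_0$ is coercive, with minimizer set $\mathcal M=\{\|s\|\le2,\ u=0\}$.

If $D=\operatorname{dist}(x,\mathcal M)\in(0,1]$, then $f_0(x)\ge\frac12D^2$. For $v\in\partial f_0(x)$, Proposition 1(ii) gives

$$\|v\|D\ge f_0(x)-\tfrac\rho2D^2\ge\tfrac12f_0(x).$$

Thus $\|v\|^2\ge f_0(x)/8$. □

**Lemma 7.** *Let $\Sigma(s,u)=(s,-u)$. Suppose that $o_k=(s_k,c_k)\in\mathcal D$, $\|s_k\|<2$, and*

$$o_{k+1}-o_k=Z(o_k)+Z(o_{k+1})\qquad(k\ge1). \tag{20}$$

*Then the iteration (12) started at $w^1=o_1-Z(o_1)$ satisfies*

$$w^k=\Sigma^{k-1}\big(o_k-Z(o_k)\big),\quad x^{k+1}=\Sigma^{k-1}\big(s_k,\nabla_cH(o_k)\big),\quad f_0(x^{k+1})=H(o_k).$$

**Proof.** Let $o=(s,c)\in\mathcal D$ with $\|s\|<2$, and set $u=\nabla_cH(o)$. Since $H(s,\cdot)$ is a convex quadratic form, $c$ attains the maximum in (19), and $f_0(s,u)=H(o)$.

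The smooth function $(\tilde s,\tilde u)\mapsto\langle c,\tilde u\rangle-H(\tilde s,c)$ therefore touches $f_0$ from below at $(s,u)$. Hence $(-\nabla_sH(o),c)\in\partial f_0(s,u)$. By Proposition 1(ii),

$$\operatorname{prox}_{f_0}(o-Z(o))=(s,u),\qquad 2(s,u)-(o-Z(o))=\Sigma(o+Z(o)).$$

Since $H$ is even in $c$, we have $f_0\circ\Sigma=f_0$, so $\operatorname{prox}_{f_0}$ commutes with $\Sigma$. The claim follows by induction from (20). □

Thus $c_k$ represents the hidden oscillation, and the visible variable $s_k$ *ascends* $H$.

### 4.3. Proof of Theorem 3

For $o=(s,c)$ with $s\in\mathcal K$, decompose

$$G_{-\psi}\delta=\nu e+\delta',\qquad \nu\in\mathbb R,\quad \delta'\in\mathcal N .$$

Let $\mathcal V$ be the nonempty open set defined by

$$|l|<\tfrac14,\quad |z|<1,\quad \|p\|<1,\quad \|q\|<1,\quad \|\delta'\|_*<\nu<\bar\nu .$$

Below, constants in estimates expressed through $\nu_k$ may depend on $\varepsilon$ and $\alpha$, but not on $\bar\nu$, $k$ or $o_1$.

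**Step 1: an invariant cone.** We show by induction that every $o_1\in\mathcal V$ starts a solution of (20) with $s_k\in\mathcal K$ and $\|\delta_k'\|_*<\nu_k<\bar\nu$. Assume this up to index $k$. By (16) and (17), for small $\varepsilon$ and $\bar\nu$,

$$\|\delta_k\|\le2\nu_k,\qquad \tfrac14\nu_k\le h(o_k)\le2\nu_k,\qquad \|c_k\|\le\tfrac32 .$$

The map $o\mapsto o_k+Z(o_k)+Z(o)$ is then a contraction of $\mathcal D$. Its fixed point $o_{k+1}$ depends continuously on $o_k$, and $\|o_{k+1}-o_k\|\le4\|Z(o_k)\|$.

The function $h$ is Lipschitz on $\mathcal D$. So (18) gives $|h(o_{k+1})-h(o_k)|\le\frac12h(o_k)$ if $\alpha$ is small. Consequently,

$$t_k:=\alpha\big(h(o_k)+h(o_{k+1})\big)\asymp\nu_k .$$

By (18) and (20), $s_{k+1}-s_k=O(\nu_k)$ and $\delta_{k+1}-\delta_k=O(\nu_k^2)$. Substituting these bounds back into (20) gives

$$s_{k+1}=s_k+t_kX(s_k)+O(\nu_k^2),\qquad \delta_{k+1}=\delta_k+t_kDX(s_k)^T\delta_k+O(\nu_k^3). \tag{21}$$

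In particular, the coordinates $(\psi,l,z,p,q)$ make an Euler step of length $t_k$ for (14), with error $O(\nu_k^2)$. Using (16), we obtain

$$G_{-\psi_{k+1}}\delta_{k+1}=(I+t_kB)\,G_{-\psi_k}\delta_k+t_kb_k,\qquad \|b_k\|\le\big(C_3\varepsilon+O(\nu_k)\big)\nu_k,$$

where $C_3$ depends only on $W$.

Split $b_k$ along $\mathbb Re\oplus\mathcal N$. For small $\varepsilon$, and then small $\bar\nu$, the modulus of its $e$-coefficient and the $*$-norm of its $\mathcal N$-component are at most $\nu_k/8$. For small $\bar\nu$, (17) also gives $\|(I+t_kB)\delta_k'\|_*\le(1-\frac32t_k)\|\delta_k'\|_*$. Therefore

$$\tfrac78t_k\nu_k\le\nu_k-\nu_{k+1}\le\tfrac98t_k\nu_k,\qquad \|\delta'_{k+1}\|_*\le\big(1-\tfrac{11}8t_k\big)\nu_k<\nu_{k+1}. \tag{22}$$

It remains to check that $s_{k+1}\in\mathcal K$ when $\bar\nu$ is small.

- By (22), $\sum_{j\le k}\nu_j^2=O(\nu_1)$. Hence $|l_{k+1}|\le\frac14+O(\bar\nu)\le\frac12$.
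- We have $|z_{k+1}|\le1-3t_k+O(t_k\bar\nu)\le1$ and $\|q_{k+1}\|\le1-4t_k+O(t_k\bar\nu)\le1$.
- We have $\|p_{k+1}\|^2=\|p_k\|^2+2\varepsilon t_k\langle W(p_k),p_k\rangle+O(t_k\bar\nu)$. By (13), this is at most $\|p_k\|^2$ in a fixed shell next to the unit sphere. From the rest of the ball, a step of size $O(\bar\nu)$ cannot reach the sphere.

This completes the induction.

**Step 2: nonconvergence.** By (22), $\nu_{k+1}^{-1}-\nu_k^{-1}\asymp1$. Along each orbit, therefore,

$$\nu_k\asymp t_k\asymp\psi_{k+1}-\psi_k\asymp1/k .$$

Lemma 7 shows that $w^k$ is bounded, that its first block is $s_k+O(1/k)$, and that

$$x^{k+1}=(s_k,O(1/k)),\qquad f_0(x^{k+1})=O(k^{-2}).$$

In particular, $\|\Delta x^k\|=O(1/k)$.

The angle $\psi_k$ tends to infinity with increments tending to zero. So $e^{i\psi_k}$ accumulates on the whole unit circle, along even indices as well as odd ones. Hence none of the three sequences in (ii) converges.

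Moreover, $l_k$ converges because its increments are $O(k^{-2})$. The relation

$$z_{k+1}-l_{k+1}=(1-6t_k)(z_k-l_k)+O(k^{-2})$$

gives $z_k-l_k\to0$. For $d=0$, the cluster set is therefore a circle.

**Step 3: tracking the flow.** Let $\pi(s,u)$ be the coordinate $p$ of $s$, so that $\pi(x^{k+1})=p_k$. This map is semialgebraic and smooth on $s'\ne0$.

To define $\Phi_t$ for negative times, cut $W$ off smoothly outside the ball of radius two. This does not change forward orbits in the unit ball. Let $\Lambda$ be a Lipschitz constant of the resulting field, and include $\varepsilon\Lambda\le\frac12$ among the conditions on $\varepsilon$.

Put $T_k=\sum_{j<k}t_j$ and $\tau_k=\varepsilon T_k$. By (21) and (22), for $j\ge k$,

$$\|p_{j+1}-\Phi_{\varepsilon t_j}(p_j)\|=O(t_j\nu_j),\qquad \nu_j\le\nu_k\exp\big(-\tfrac78(T_j-T_k)\big).$$

Gronwall's inequality gives

$$\|\Phi_{\tau_k-\tau_{j+1}}(p_{j+1})-\Phi_{\tau_k-\tau_j}(p_j)\|=O\Big(\nu_k\,t_j\exp\big(-\tfrac38(T_j-T_k)\big)\Big). \tag{23}$$

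The sum of (23) over $j\ge k$ is $O(\nu_k)$. Hence $p^*=\lim_j\Phi_{-\tau_j}(p_j)$ exists, and

$$\|p_k-\Phi_{\tau_k}(p^*)\|=O(\nu_k).$$

Since $\nu_j^{-1}\le\nu_1^{-1}+O(j)$, we have $T_j\to\infty$ locally uniformly in $o_1$. By (23), the limit $p^*$ is therefore a continuous function of $o_1\in\mathcal V$.

Let $\|\hat p\|<1$. Fix all coordinates of $o_1$ except $p_1$, with $\delta_1'=0$ and $\nu_1$ small. Since $p^*=p_1+O(\nu_1)$, the map $p_1\mapsto\hat p+p_1-p^*$ sends the closed ball of radius $(1-\|\hat p\|)/2$ about $\hat p$ into itself. Brouwer's theorem gives an initial point with $p^*=\hat p$.

Finally, set

$$\mathcal O=(I-Z)\big(\{o_1\in\mathcal V:\|p^*\|<1\}\big).$$

This set is nonempty. It is open because $Z$ is $\frac12$-Lipschitz. Together with Lemmas 6 and 7, this proves the theorem. □

### 4.4. Consequence for NIP-ADMM

**Corollary 1.** *Let Assumption 1(ii) hold, let $b$ be arbitrary, and let $\dim\ker A\ge6+4d$. There is a proper, lower semicontinuous, coercive, semialgebraic $f$, with arbitrarily small weak convexity modulus, such that the following holds on a nonempty open set of initial triples. The sequence $\{\zeta^k\}$ is bounded, $\Delta\zeta^k\to0$, and all cluster points of $\{x^k\}$ minimize $F$, but $\{x^k\}$ does not converge. It tracks the flow of $W$ as in Theorem 3(iii).*

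**Proof.** Identify a subspace $U\subseteq\ker A$ isometrically with $\mathbb R^{6+4d}$, and let $P_U$ be the orthogonal projection onto it. Set $f=\mu f_0$ on $U$ and $f=+\infty$ elsewhere.

On $U$, the objective of step 2° is $\mu f_0(x)+\frac\mu2\|x-P_U\bar x^k\|^2$ plus a constant. So $x^{k+1}$ and $P_U\bar x^k$ follow (12), and Theorem 3 applies whenever $P_Ux^1\in\mathcal O$. By (7) and (8), $(y^k,\lambda^k)\to(b,-b)$. □

**Remark 2.** (i) The values $\beta=3$ and $\gamma=0.3$ used in [6] are admissible here, and they give $\sigma_0=2/27>0$ in [6, Assumption 1]. Hence [6, Theorem 2] does not hold at $\theta=\eta=1$.

(ii) In the general model of [6], where $\frac12\|y\|^2$ is replaced by a smooth $g(y)$, no kernel is needed. Take $g=0$, $\gamma=1/\beta$, $\lambda^1=0$ and $y^1=b-Ax^1$. Then $\lambda^k=0$ and $\bar y^k=b-A\bar x^k$ for all $k$. For any $A$ with $6+4d$ columns and $f=\mu f_0$, the method is again (12).

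(iii) Theorem 3 is false for $\rho=0$. For convex $f_0$, the reflection is nonexpansive, so $\|w^k-x^*\|$ converges for each minimizer $x^*$. Theorem 1(a), with $A=0$, $\beta=3$ and $\gamma=\frac14$, shows that any two cluster points $x',x''$ of $\{x^k\}$ are minimizers. As in Opial's argument, $\langle w^k,x'-x''\rangle$ converges. Hence so does $\langle x^k,x'-x''\rangle$, which forces $x'=x''$.

## 5. Applications

### 5.1. Signal Recovery

Let $f(x)=\kappa\sum_i|x_i|^{1/2}$. Suppose that the columns of $A$ are independent and have no atoms, as for normalized Gaussian columns with $m\ge2$. Then almost surely $A$ annihilates none of the finitely many nonzero vectors in $\{-1,0,1\}^n$.

For $\beta>2$ and $\gamma=1/(\beta+1)$ we have $\xi=1$ and $\sigma=\frac12-\frac1\beta>0$. Theorem 2 then shows that, for sufficiently large $\mu$, every bounded run converges. This holds however ties in the thresholding step are broken.

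### 5.2. SCAD Penalty Problem

The SCAD penalty [2] with parameters $\kappa>0$ and $a>2$ equals $\kappa|t|$ plus a piecewise quadratic function with $(a-1)^{-1}$-Lipschitz derivative. Theorem 2(i) therefore applies for every $A$, every $\beta>0$ and every $0<\gamma<4/(3\beta+2)$: bounded runs converge once $\mu$ is sufficiently large. This range contains the pair $\beta=12$, $\gamma=0.1$ used in [6].

### 5.3. Gradient Descent with the Critical Step Size

**Corollary 2.** *There is a coercive semialgebraic $E:\mathbb R^6\to\mathbb R$ with $1$-Lipschitz gradient such that, from a nonempty open set of initial points, the sequence*

$$w^{k+1}=w^k-2\nabla E(w^k)$$

*is bounded and neither its even nor its odd subsequence converges.*

**Proof.** Take $E=E_{f_0}$ with $d=0$. It is coercive and semialgebraic because $f_0$ is. Let $x=\operatorname{prox}_{f_0}(w)$ and $x'=\operatorname{prox}_{f_0}(w')$. Weak convexity gives $\langle w-w',x-x'\rangle\ge(1-\rho)\|x-x'\|^2$. Since $\rho\le\frac12$,

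$$\|\nabla E(w)-\nabla E(w')\|^2=\|(w-w')-(x-x')\|^2\le\|w-w'\|^2 .$$

The stated iteration is (12), so Theorem 3(ii) applies. □

By Lemma 3, every step in $(0,2)$ gives convergence for the same $E$. With inertia $\theta$, the iteration (12) becomes $w^{k+1}=w^k-(1+\theta)\nabla E_{f_0}(w^k)$. So the examples of Corollary 1 converge for every $\theta\in[0,1)$ and fail at $\theta=1$.

The Lorenz system satisfies (13) after a translation and a scaling. Theorem 3 therefore gives a single semialgebraic function on $\mathbb R^{18}$ whose reflected proximal iterates, suitably started, track any prescribed Lorenz trajectory in the trapping ball while their values tend to the minimum.

## 6. Conclusion

At full inertia, NIP-ADMM carries an oscillation that its step lengths do not control. Under the conditions of Theorem 2, bounded runs still have finite length for the SCAD and $\ell_{1/2}$ penalties. For general weakly convex semialgebraic penalties, the oscillation can drive the iterates along the set of minimizers forever, even when KLP holds with exponent $1/2$.

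Our convergence theorems concern the least squares loss, and the constant $\mu_0$ is not optimized. We do not know whether dimension six is minimal, or whether the function in Corollary 2 can be chosen real analytic on the whole space.
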